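# Finding Orbitopal Symmetries Without Knowing the Assignment Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

An orbitopal symmetry of a binary program is a matrix of variables whose $q$ columns can be permuted arbitrarily while all other variables stay fixed. We study how to find such matrices when neither their rows nor their columns are known. In any permutation group, the matrices with $q\ge5$ columns that admit all even column permutations turn out to be assembled from linearly many matrices, computable in polynomial time from arbitrary generators. Consequently, given generators of the symmetry group of a program with $m$ constraints, detection takes polynomial time if $q\ge5$ and $(q!)^2>4m$. If the matrix must contain all $n$ variables, the same holds provided that also $q>n^{1/3}$. The exponents $2$ and $1/3$ are optimal unless $\mathcal P=\mathcal{NP}$.

---

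Many integer programs contain interchangeable objects, such as colors, bins, or machines. The variables of these objects form the columns of a matrix, and sorting the columns removes the resulting symmetry. The orbitopes of Kaibel and Pfetsch [9] implement this idea. A solver, however, receives only a list of constraints and first has to find the matrix.

Berthold and Pfetsch [4] posed this detection problem. They gave efficient algorithms that rely on known *leading constraints*, which mark the rows of the matrix, and proved graph isomorphism hardness in their absence. This leaves open what can be done once the symmetry group has been computed. The desired subgroup need not be normal, and it need not contain any of the given generators.

The methods of Devriendt et al. [7], Pfetsch and Rehn [14], and SCIP [5, 8] are heuristics that depend on generators of a favorable shape. Anders, Schweitzer, and Soos [2] treat the case in which the rows of the matrix are orbits of the whole group. The detection guarantees of Anders, Brenner, and Rattan [1] concern direct factors of a prescribed type and assume that color refinement computes orbits.

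In this paper, we treat arbitrary groups with arbitrary generators. Our main result, Theorem 2.8, classifies the matrices with at least five columns whose even column permutations belong to the group, and computes a description of all of them in polynomial time. For four columns, deciding whether such a matrix exists is $\mathcal{NP}$-hard. We then deal with the odd permutations and obtain the following results, with generators as part of the input.

- Detecting $q\ge5$ interchangeable columns takes polynomial time if $(q!)^2>4m$. It is $\mathcal{NP}$-complete under the weaker condition $(q!)^{2+\varepsilon}\ge m$ (Theorem 3.2).
- If the largest number of interchangeable columns is $w\ge5$, one can find at least $\lfloor w/2\rfloor$ in polynomial time. Guaranteeing more is $\mathcal{NP}$-hard (Corollary 3.3).
- If the matrix must contain all variables, as in [4], there is a second threshold at $q=n^{1/3}$ (Theorem 3.4).

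Without generators, the polynomial cases of Theorems 3.2 and 3.4 are equivalent to graph isomorphism.

Several of our tools come from earlier work. The commutator identity in Lemma 2.1 goes back to Bochert; similar computations with blocks appear in Nekrashevych's work on multisections [13]. The use of perfect subnormal subgroups with a unique maximal normal subgroup is due to Wielandt [17]. Sorting points by the image of their stabilizer in an alternating quotient is Babai's idea [3]. His structure theorem requires a quotient of more than logarithmic degree, whereas degree five suffices in our setting. We depend on the classification of finite simple groups through the results of Burness and Guralnick [6] and Luks [11].

## 1 Orbitopal Symmetries in Binary Programs

This section fixes the notation. We write $[k]=\{1,\dots,k\}$ and denote the symmetric and alternating groups on $[k]$ by $\mathfrak S_k$ and $\mathfrak A_k$. Permutations act from the left, $[g,h]=ghg^{-1}h^{-1}$, and $G_x$ is the stabilizer of a point $x$. A *family* always consists of pairwise disjoint nonempty sets.

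We consider *binary programs (BPs)*

$$\min\{c^Tx : Ax\le b,\ x\in\{0,1\}^n\}\tag{1}$$

with rational data and $m$ distinct constraints. The *symmetry group* of (1) consists of the permutations of the variables that preserve $c$ and the set of constraints. Generators can be computed in polynomial time with an oracle for graph isomorphism [4, 12], and hence in quasipolynomial time [3].

**Definition 1.1.** *A* frame *of* width *$q$ is a $p\times q$ matrix $X=(x_{ij})$, $p\ge1$, with distinct entries in $[n]$. Its columns, viewed as sets, are its* blocks. *For $\pi\in\mathfrak S_q$, let $\pi_X$ map $x_{ij}$ to $x_{i\pi(j)}$ and fix all other points. Put*

$$\mathfrak S(X)=\{\pi_X:\pi\in\mathfrak S_q\},\qquad \mathfrak A(X)=\{\pi_X:\pi\in\mathfrak A_q\}.$$

*For a group $G\le\mathfrak S_n$, we call $X$ an* orbitopal symmetry *of $G$ if $\mathfrak S(X)\le G$, and an* even frame *of $G$ if $\mathfrak A(X)\le G$. A frame is* spanning *if $pq=n$.*

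An orbitopal symmetry of a BP is one of its symmetry group. Frames that differ only in the order of their rows are identified. A nonempty set of rows of $X$ forms a *layer* of $X$. If layers $X_1,\dots,X_s$ partition the rows, then $X$ is their *stack*.

As an example, consider bin packing with variables $x_{ij}$ that assign item $i$ to bin $j$. Identical bins give a spanning orbitopal symmetry. Each class of items of equal size gives another orbitopal symmetry, each of whose blocks meets every block of the first. In this situation, the rows of the frames need not be orbits of the symmetry group.

The next lemma is used throughout.

**Lemma 1.2.** *Let $X$ have width $q$. Let $H=\mathfrak A(X)$ with $q\ge5$, or $H=\mathfrak S(X)$ with $q\ge3$. If $H$ permutes a family $\mathcal C$, then every nontrivial orbit of $H$ on $\mathcal C$ is the family of blocks of a layer of $X$.*

*Proof.* Let $C\in\mathcal C$ be moved by $H$, and let $x\in C$. The stabilizer of $C$ is a proper subgroup containing $H_x$. Thus $x$ is an entry of $X$, so $H_x$ is maximal in $H$ and equals the stabilizer of $C$. Entries of different blocks have different stabilizers. Hence $C$ lies in one block, and the rows meeting $C$ form the layer. □

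## 2 Structure of Orbitopal Symmetries

We now describe all even frames of width at least five in an arbitrary group $G\le\mathfrak S_n$. We begin with two ways of obtaining even frames.

**Lemma 2.1.** *Let $\mathcal C=\{C_1,\dots,C_r\}$ be a family with $r\ge5$. Suppose that for any three members, some element of $G$ permutes them cyclically and fixes all other points. Then $\mathcal C$ is the family of blocks of an even frame of $G$, which can be computed from these elements in polynomial time.*

*Proof.* Let $g$ and $h$ be such elements for two triples that share exactly one member $C$. Direct evaluation gives

$$[g,h]=\prod_{x\in C}\bigl(x\ \ g(x)\ \ h(x)\bigr).$$

In this way we obtain a product of 3-cycles on $C_1,C_2,C_3$ and another on $C_3,C_4,C_5$. They equal $(1\,2\,3)_Y$ and $(3\,4\,5)_Y$ for a frame $Y$ with blocks $C_1,\dots,C_5$, and they generate $\mathfrak A(Y)$.

Suppose that $Y$ is an even frame with blocks $C_1,\dots,C_{j-1}$, where $j\ge6$. Take $g=(1\,2\,3)_Y$, and let $h$ map $C_1\to C_j\to C_4\to C_1$ and fix all other points. Append to $Y$ the image of its first column under $h$. On the extended frame, $[g,h]$ acts as $(1\,2\,j)$, so this frame is again even. □

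**Lemma 2.2.**

*(i) Let $Y$ be a frame of width $r\ge5$. Let $U\le\mathfrak S_n$ be normalized by $\mathfrak A(Y)$ and permute the blocks of $Y$ nontrivially. Then $\mathfrak A(Y)\le U$.*

*(ii) Let $G$ permute a family $\mathcal C$. Let $X$ be an even frame of $G$ of width at least five, and let $X'$ be a layer whose blocks belong to $\mathcal C$. If some element of $G$ moves a block of $X'$ and fixes all points outside $X'$, then $X'$ is an even frame of $G$.*

*Proof.* (i) The group induced by $U$ on the blocks $C_1,\dots,C_r$ is nontrivial and normalized by $\mathfrak A_r$, so it contains $\mathfrak A_r$. Choose $u\in U$ mapping $(C_1,C_2,C_3)$ to $(C_3,C_4,C_5)$. Put $\tau=(3\,4\,5)_Y$ and $\sigma=u^{-1}\tau u$. Then $\sigma$ is a product of 3-cycles, each with one point in each of $C_1,C_2,C_3$. Therefore $(\sigma\tau)^5=1$.

In $U\mathfrak A(Y)/U$, the elements $\sigma$ and $\tau$ coincide. Hence $\tau=\tau^{10}\in U$. The claim follows because $\mathfrak A(Y)$ is simple.

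(ii) Let $U$ be the pointwise stabilizer in $G$ of the points outside $X'$. It is normalized by $\mathfrak A(X)$ and therefore by $\mathfrak A(X')$. It permutes the blocks of $X'$ nontrivially, so (i) applies. □

The blocks of an even frame do not determine its rows. The remaining freedom is described by one group.

**Definition 2.3.** *Let $Y$ be an even frame of $G$ with $p$ rows and blocks $C_1,\dots,C_r$, $r\ge5$, and suppose that $G$ permutes these blocks. Identify each block with $[p]$ by the row index.*

*(i) The* twist group *$K\le\mathfrak S_p$ is the group induced on $C_1$ by the elements of $G$ that fix every block setwise and $C_2$ pointwise.*

*(ii) A* piece *of $(Y,K)$ is a frame obtained by choosing distinct columns of $Y$, in any order, and permuting the entries of each chosen column by an element of $K$.*

Conjugation by $\mathfrak A(Y)$ shows that any other ordered pair of blocks yields the same group $K$. For $i\ne j$, let $d_{ij}(k)$ act as $k$ on $C_i$, as $k^{-1}$ on $C_j$, and trivially elsewhere.

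**Lemma 2.4.** *In the setting of Definition 2.3, let $W$ be the normal closure of $\mathfrak A(Y)$ in $G$.*

*(i) We have $d_{ij}(k)\in W$ for all $k\in K$ and $i\neq j$.*

*(ii) Let $X$ be a frame of width at least five whose blocks are blocks of $Y$. Then $X$ is an even frame of $G$ if and only if it is a piece of $(Y,K)$. In this case, $(1\,2)_X(1\,2)_Y\in G$.*

*Proof.* (i) Let $g\in G$ fix every block, act as $k$ on $C_1$, and act trivially on $C_2$. Then $f=[g,(2\,1\,3)_Y]\in W$ fixes every block, acts as $k$ on $C_1$, and is trivial outside $C_1\cup C_2\cup C_3$. Hence $[f,(1\,4\,5)_Y]=d_{14}(k)$. Conjugation by $\mathfrak A(Y)$ gives the other pairs.

(ii) Write $x_{ia}=y_{k_a(i),j_a}$ with $k_a\in\mathfrak S_p$. Then

$$(a\ a')_X=d_{j_{a'}j_a}(k_{a'}k_a^{-1})\,(j_a\ j_{a'})_Y .$$

The group $D\le W$ generated by all $d_{ij}(k)$, $k\in K$, is normalized by $\mathfrak S(Y)$. If all $k_a$ lie in $K$, it follows that $D\,\mathfrak A(Y)\le G$ contains both $\mathfrak A(X)$ and $(1\,2)_X(1\,2)_Y$.

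Conversely, let $X$ be even, and order its rows so that $k_1=1$. For distinct $1,a,a'$, the element $(1\ a\ a')_X\,(j_1\ j_a\ j_{a'})_Y^{-1}$ of $G$ fixes every block. It acts as $k_a$ on $C_{j_a}$ and trivially on a fourth block. Thus $k_a\in K$. □

Next we study groups generated by the conjugates of one subgroup $\mathfrak A(X)$. We use the following consequence of [6, Theorem 1, Remark 1(c), and Corollary 3]. If an element $g$ of order three in a finite primitive group $L$ fixes more than $5/14$ of the points, then one of the following holds up to permutation isomorphism:

- (a) $L$ is $\mathfrak S_r$ or $\mathfrak A_r$ acting on the $\ell$-subsets of $[r]$, where $1\le\ell<r/2$;
- (b) $L\le L_0\wr\mathfrak S_k$ in product action, where $k\ge2$, and $g$ lies in the base group $L_0^k$.

**Lemma 2.5.** *Let $X$ be an even frame of width $q\ge5$ of a primitive group $L$. If $L$ is the normal closure of $H=\mathfrak A(X)$, then $L$ is the alternating group of its domain.*

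*Proof.* The element $g=(1\,2\,3)_X$ fixes at least $2/5>5/14$ of the points, and its conjugates generate $L$. In case (b), we would have $L\le L_0^k$, contradicting primitivity. Since $L$ is perfect, it is $\mathfrak A_r$ acting on $\ell$-subsets.

Suppose that $\ell\ge2$. By Young's rule, the permutation characters on the points and on the pairs of $[r]$ are each contained in the character on $\ell$-subsets. Restricted to $H$, the latter has only the constituents $1$ and $\chi$, where $\chi$ is the standard character of degree $q-1$. Hence a nontrivial orbit of $H$ on points or pairs has character $1+a\chi$ with $a\ge1$. Its value at a fixed-point-free element of $\mathfrak A_q$ is $1-a\ge0$. So $a=1$, and the orbit has length $q$.

On a nontrivial orbit of points, $H$ therefore induces the alternating group of degree $q$. This yields an orbit of $\binom q2>q$ pairs, a contradiction. □

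The following lemma passes from the given frame to a possibly wider one.

**Lemma 2.6.** *Let $X$ be an even frame of width $q\ge5$ of a group $P$, and let $P$ be the normal closure of $H=\mathfrak A(X)$. Suppose that $P$ induces $\mathfrak A_r$ on a family $\mathcal C=\{C_1,\dots,C_r\}$, $r\ge5$, and fixes all points outside its union. Then:*

*(i) $\mathcal C$ is the family of blocks of an even frame $Y$ of $P$;*

*(ii) every proper normal subgroup of $P$ acts trivially on $\mathcal C$.*

*Proof.* The group $H$ acts nontrivially on $\mathcal C$. By Lemma 1.2, we may assume that $C_1,\dots,C_q$ are, in this order, the blocks of a layer of $X$. The stabilizer $B\cong\mathfrak A_{q-1}$ of $C_1$ in $H$ fixes $C_1$ pointwise and acts faithfully on $\mathcal C$.

(i) For $J\subseteq[r]$, let $R_J\le P$ be the pointwise stabilizer of $\bigcup_{j\in J}C_j$. We claim that $R_J$ induces the alternating group on $[r]\setminus J$ whenever $|J|\le r-5$. This is clear for $J=\emptyset$. For $r\ge6$, the group $R_{\{1\}}$ contains $B$ and is normal in the stabilizer of $C_1$, which induces the simple group $\mathfrak A_{r-1}$. This proves the claim for $J=\{1\}$ and, by conjugation, for all singletons.

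For larger $J$, choose $j\in J$, and let $T\le P$ consist of the elements that fix each $C_i$, $i\in J$, setwise. The groups $R_{J\setminus\{j\}}\cap T$ and $R_{\{j\}}\cap T$ are normal in $T$. By induction, both induce the alternating group on $[r]\setminus J$, which is perfect. Their commutator subgroup induces the same group and lies in their intersection $R_J$. This proves the claim.

The first five columns of $X$ form an even frame, which has a layer $X'$ with blocks $C_1,\dots,C_5$. The claim for $J=[r]\setminus[5]$ and Lemma 2.2(ii) show that $X'$ is an even frame of $P$. The conjugates of $(1\,2\,3)_{X'}$ satisfy the hypothesis of Lemma 2.1, which gives $Y$.

(ii) Let $W$ be the normal closure of $\mathfrak A(Y)$ in $P$. By Lemma 2.2(i), every normal subgroup acting nontrivially on $\mathcal C$ contains $W$. It suffices to show that $W=P$.

Let $g\in B$. After multiplication by an element of $\mathfrak A(Y)$, it fixes every block and still fixes $C_1$ pointwise. It then acts on each $C_j$ by an element $k_j$ of the twist group. Multiplying by $d_{1j}(k_j)\in W$ for $j=2,\dots,r$ leaves a permutation that is trivial outside $C_1$.

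Thus each coset $gW$, $g\in B$, contains a permutation supported on $C_1$. After conjugation by an element of $\mathfrak A(Y)\le W$, it also contains one supported on $C_2$. Consequently, the image of $B$ in $P/W$ is abelian. Since $B$ is not abelian, $H\cap W\ne1$. Simplicity of $H$ gives $H\le W$, and so $W=P$. □

We can now locate the blocks without knowing any frame. Let $N$ be a maximal normal subgroup of $G$. Partition the points $x$ with $G_xN\ne G$ according to the subgroup $G_xN$, and call the resulting family $\mathcal C(G,N)$. Since $g(G_xN)g^{-1}=G_{g(x)}N$, the group $G$ permutes this family and $N$ acts trivially on it.

**Proposition 2.7.** *Suppose that some even frame $X$ of $G$ of width at least five is not an even frame of $N$. Then $\mathcal C(G,N)$ is the family of blocks of an even frame of $G$ of some width $r\ge5$, and $G$ induces $\mathfrak A_r$ on this family with kernel $N$.*

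*Proof.* Put $H=\mathfrak A(X)$ and $P_0=G$, and let $P_{i+1}$ be the normal closure of $H$ in $P_i$. This sequence stabilizes at a subnormal subgroup $P$ that is generated by the $P$-conjugates of $H$.

Call a subgroup of $G$ *large* if it maps onto the simple group $G/N$. Every subnormal subgroup not contained in $N$ is large. In particular, $P$ is large, and since $P$ is perfect, so is $G/N$. If two large subgroups normalize each other, their intersection is therefore large, because it contains their commutator subgroup.

*Step 1: the orbits of $P$.* For each nontrivial orbit $O$ of $P$, choose a partition $\mathcal C_O$ into at least two parts on which $P$ acts primitively. Then $H$ acts nontrivially on $\mathcal C_O$. By Lemma 1.2, it acts as $\mathfrak A(\bar X)$ for a frame $\bar X$ of the same width as $X$ with entries in $\mathcal C_O$. By Lemma 2.5, $P$ induces the alternating group on $\mathcal C_O$.

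Call $O$ *relevant* if its pointwise stabilizer in $P$ lies in $N$. In that case, the restriction of $P\cap N$ to $O$ is a proper normal subgroup of the restriction of $P$. By Lemma 2.6(ii), it acts trivially on $\mathcal C_O$. As $P\cap N$ is maximal normal in $P$, it is the kernel of the action on $\mathcal C_O$.

Let $\Delta$ be the union of the relevant orbits, and let $Q\trianglelefteq P$ be the pointwise stabilizer of $[n]\setminus\Delta$. The pointwise stabilizers of the other orbits are large and normal in $P$. Hence $Q$ is large, and in particular $\Delta\ne\emptyset$.

*Step 2: the frame.* For every relevant $O$, the group $P/(P\cap N)$ acts faithfully on $\mathcal C_O$ as the alternating group. So these partitions have the same size $r\ge5$, and the actions differ by automorphisms of $\mathfrak A_r$. For $r\ne6$, all automorphisms are induced by $\mathfrak S_r$. For $r=6$, the group $H$ has exactly one nontrivial orbit on each $\mathcal C_O$. Then $(1\,2\,3)_X$ acts on each $\mathcal C_O$ as a 3-cycle, which excludes the exceptional automorphisms.

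We can thus number the parts so that all these actions agree. Let $C_j$ be the union of the parts numbered $j$, and put $\mathcal C=\{C_1,\dots,C_r\}$. Lemma 2.6 applies to the restriction of $P$ to $\Delta$, extended by the identity. The group $Q$ is normal in this restriction and acts nontrivially on $\mathcal C$, so it equals the restriction. Therefore $Q$ has an even frame $Y$ with blocks $\mathcal C$, and every proper normal subgroup of $Q$ lies in $N$.

*Step 3: returning to $G$.* Suppose that $Q\trianglelefteq P_{i+1}$, and let $g\in P_i$. Then $Q$ and $gQg^{-1}$ are large normal subgroups of $P_{i+1}$. Their intersection is large and normal in $Q$, so it equals $Q$. Hence $Q\trianglelefteq P_i$. By induction, $Q\trianglelefteq G$, and so $G$ preserves $\Delta$.

For $x\in C_j$, the group $Q_x$ fixes $C_j$ and contains $\mathfrak A(Y)_x$. Its image in $G/N\cong\mathfrak A_r$ is thus the stabilizer of $j$. It follows that $x,y\in\Delta$ lie in the same block if and only if $Q_xN=Q_yN$. Since $g(Q_xN)g^{-1}=Q_{g(x)}N$, the group $G=QN$ permutes $\mathcal C$ and induces $\mathfrak A_r$ with kernel $N$.

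Finally, $G_xN$ is the stabilizer of $C_j$ for $x\in C_j$, while $G_xN\ge QN=G$ for $x\notin\Delta$. Hence $\mathcal C=\mathcal C(G,N)$. □

For a permutation group given by generators, pointwise stabilizers and kernels of actions can be computed, and membership can be tested, in polynomial time [16]. A composition series can also be computed in polynomial time [11]. This leads to our main result.

**Theorem 2.8.** *Given generators of $G\le\mathfrak S_n$, one can compute in polynomial time even frames $Y_1,\dots,Y_t$ of $G$, $t\ge0$, of widths $r_i\ge5$, and generators of groups $K_i$ acting on their row indices, such that the following hold.*

*(i) A frame of width at least five is an even frame of $G$ if and only if it is a stack of pieces of the pairs $(Y_i,K_i)$.*

*(ii) A piece of $(Y_i,K_i)$ of width at least five is an orbitopal symmetry of $G$ if and only if $Y_i$ is one.*

*(iii) We have $\sum_i(r_i-1)\le n-1$. If the frames $Y_i$, $i\in I$, have a common entry, then $\prod_{i\in I}r_i\le n$.*

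*(iv) For $i<j$, the frame $Y_j$ is disjoint from $Y_i$, or it lies in one block of $Y_i$, or each of its blocks meets each block of $Y_i$.*

*Proof.* Compute a composition series $G=G^0\triangleright G^1\triangleright\dots\triangleright G^\ell=1$. For each $s\in[\ell]$, compute $\mathcal C=\mathcal C(G^{s-1},G^s)$. For any three members, compute the pointwise stabilizer in $G^{s-1}$ of all other points. From its action on the three members, find an element permuting them cyclically, if there is one.

Call step $s$ *successful* if $|\mathcal C|\ge5$ and all these elements exist. In that case, Lemma 2.1 gives an even frame $Y$ of $G^{s-1}$ with blocks $\mathcal C$. We append $Y$ and its twist group in $G^{s-1}$ to the output. All of this takes polynomial time.

In a successful step, $Y$ is not an even frame of $G^s$, since $G^s$ acts trivially on $\mathcal C$. By Proposition 2.7, $G^s$ is then exactly the kernel of the action on $\mathcal C$. In an unsuccessful step, the same proposition shows that $G^{s-1}$ and $G^s$ have the same even frames of width at least five.

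(i) Pieces are even by Lemma 2.4, and stacks of even frames are even. Conversely, let $X$ be an even frame of $G^{s-1}$ of width at least five, where step $s$ is successful. By Lemma 1.2, the nontrivial orbits of $\mathfrak A(X)$ on $\mathcal C$ determine disjoint layers of $X$. For each such layer, $\mathfrak A(Y)$ contains an element that moves some of its blocks and fixes all points outside it. By Lemma 2.2(ii), the layer is an even frame of $G^{s-1}$, and by Lemma 2.4 it is a piece.

The remaining rows, if any, form an even frame of $G^{s-1}$ that acts trivially on $\mathcal C$. They thus form an even frame of $G^s$. Continuing down the series exhausts the rows of $X$.

(ii) This follows from the last statement of Lemma 2.4(ii).

(iii) Let $V_i\subseteq\mathbb R^n$ be spanned by the differences $\mathbf 1_C-\mathbf 1_{C'}$ of incidence vectors of blocks of $Y_i$. It has dimension $r_i-1$ and is orthogonal to the all-ones vector. For $i<j$, the group $\mathfrak A(Y_j)$ fixes every block of $Y_i$. Each such block therefore meets all blocks of $Y_j$ in the same number of points. Hence $V_i\perp V_j$, which gives the first bound.

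If $Y_i$ is found in step $s$ and contains $x$, then the $G^s$-orbit of $x$ lies in one block. The $G^{s-1}$-orbit is at least $r_i$ times as long. This gives the second bound.

(iv) If $Y_j$ meets a block $C$ of $Y_i$, then its entries in $C$ form a layer $Z$, because $\mathfrak A(Y_j)$ fixes $C$. So the third alternative holds if $Y_j$ meets all blocks of $Y_i$.

Suppose instead that $Y_j$ meets $C$, say the first block, and misses another block. Then $\mathfrak A(Y_j)$ induces a subgroup of $K_i$ on $C$. For $k,k'\in K_i$, the element $[d_{12}(k),d_{13}(k')]\in G$ acts as $[k,k']$ on $C$ and trivially elsewhere. Since $\mathfrak A(Z)$ is perfect, $Z$ is an even frame of $G$.

By (i), some layer of $Z$ is a piece of some $Y_l$. Two of its blocks $E,E'$ lie in distinct blocks $D,D'$ of $Y_j$. The vectors $\mathbf 1_E-\mathbf 1_{E'}$ and $\mathbf 1_D-\mathbf 1_{D'}$ have positive inner product, so $l=j$. Thus $E=D$ and $Z=Y_j$, that is, $Y_j$ lies in $C$. □

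Width five is best possible: deciding whether a group has an even frame of width four is $\mathcal{NP}$-hard. To see this, take a graph $(V,E)$ with $E\ne\emptyset$, and let $G$ act on $E\times\mathbb F_4$ by the maps

$$(uv,z)\mapsto\bigl(uv,\ \lambda z+f(u)+f(v)\bigr),\qquad \lambda\in\mathbb F_4^*,\quad f\colon V\to\mathbb F_4.$$

Restricting $f$ to the scalar multiples of a proper 4-coloring gives $\mathrm{AGL}_1(4)=\mathfrak A_4$, acting equivalently on all sets $\{uv\}\times\mathbb F_4$. This is an even frame. Conversely, in an even frame of width four, an element of order three has $\lambda\ne1$, so all these sets are rows. An involution of the frame then has $\lambda=1$ and no fixed point, so its $f$ is a proper 4-coloring.

## 3 Complexity of Finding Orbitopal Symmetries

From now on, $G$ is the symmetry group of BP (1). It remains to decide which stacks of pieces admit the odd column permutations. We first consider widths $q\ge5$ for which

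$$(q!)^2>4m\quad\text{or}\quad\text{every constraint has fewer than }2q-2\text{ nonzero coefficients.}\tag{2}$$

For instance, (2) holds for all $q\ge8$ if there are at most $4\cdot10^8$ constraints.

**Lemma 3.1.** *Let $q\ge5$ satisfy (2). If an orbitopal symmetry of width $q$ is a stack of even frames $X_1,\dots,X_s$ of $G$, then each $X_l$ is an orbitopal symmetry.*

*Proof.* Say that a constraint *separates* $X_l$ if its coefficient vectors on the $q$ columns of $X_l$ are pairwise distinct. A constraint separating two layers $X_l,X_{l'}$ has at least $2q-2$ nonzero coefficients. It also has $(q!/2)^2$ distinct images under $\mathfrak A(X_l)\times\mathfrak A(X_{l'})$. By (2), no such constraint exists.

We show that $\tau=(1\,2)_{X_1}$ belongs to $G$; the other layers are treated alike. The objective is constant on each row of the stack, so $\tau$ preserves it. If a constraint does not separate $X_l$, it is fixed by some column transposition $\tau_l\in\mathfrak S(X_l)$.

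If the constraint does not separate $X_1$, its image under $\tau$ equals its image under $\tau\tau_1\in\mathfrak A(X_1)$. Otherwise it separates no other layer, and its image under $\tau$ equals its image under $\tau\tau_2\cdots\tau_s$. This element lies in $G$, since it differs from a column transposition of the whole stack by an element of $\prod_l\mathfrak A(X_l)$. In both cases, the image is a constraint. □

Our hardness proofs use the $\mathcal{NP}$-complete problem *positive one-in-three satisfiability* [15]: given $s$ triples covering a set $V$, is there a subset of $V$ that meets each triple exactly once?

**Theorem 3.2.** *Consider the problem of deciding, given a BP and $q$, whether the BP has an orbitopal symmetry of width $q$.*

*(i) If $q\ge5$ satisfies (2) and generators of $G$ are given, then the problem can be solved, and a symmetry found, in polynomial time. Without generators, the problem restricted to these instances is polynomially equivalent to graph isomorphism.*

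*(ii) Even with generators given, the problem is $\mathcal{NP}$-complete for every fixed $q\ge3$. For every $\varepsilon>0$, it is also $\mathcal{NP}$-complete on the instances with $q\geq5$ and $(q!)^{2+\varepsilon}\ge m$.*

*Proof.* (i) Compute the frames of Theorem 2.8. Call $Y_i$ *usable* if $r_i\ge q$ and $(1\,2)_{Y_i}\in G$. By Theorem 2.8 and Lemma 3.1, the orbitopal symmetries of width $q$ are exactly the stacks of width-$q$ pieces of usable frames. This gives the algorithm. A graph isomorphism oracle supplies the generators.

For the converse, we extend the reduction of [4]. Let $\Gamma,\Gamma'$ be connected graphs on $\nu\ge4$ vertices, and put $q=\nu+1$. Take $q-1$ copies of $\Gamma$ and one of $\Gamma'$, with zero objective and a constraint $x_u+x_v\le1$ for every edge. Both alternatives in (2) hold. If the graphs are isomorphic, there is a spanning orbitopal symmetry of width $q$. Conversely, any orbitopal symmetry of width $q>\nu$ moves a component. By Lemma 1.2, it permutes all $q$ components transitively, so $\Gamma\cong\Gamma'$.

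(ii) A frame can be verified by testing its column transpositions, so the problem is in $\mathcal{NP}$. Given an instance of one-in-three satisfiability, introduce unknowns $\xi_0$, $\xi_v$ for $v\in V$, and $\xi_e$ for each triple $e=\{v_1,v_2,v_3\}$. Consider the $2s$ equations

$$\xi_e=\xi_{v_1}+\xi_{v_2},\qquad \xi_0=\xi_e+\xi_{v_3}.\tag{3}$$

They have a nonzero $0/1$-solution if and only if the instance is satisfiable.

For every unknown $\xi_u$, the BP has a vector of variables $y_u=(y_{uj})_{j\in[q]}$. For every equation $\eta$, written as $\xi_u=\xi_v+\xi_w$, it has a $q\times q$ matrix of variables $x^\eta$ and the constraints

$$
\begin{aligned}
x^\eta_{jk}-y_{vj}\le0,\qquad x^\eta_{jk}-y_{wk}&\le0 &&\text{for all }j,k\in[q],\\
\sum_{j\in[q]}\alpha(j)\,y_{uj}+\sum_{j\in[q]}x^\eta_{j\beta(j)}&\le1&&\text{for all }\alpha,\beta\in\mathfrak S_q\text{ of equal sign.}
\end{aligned}
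$$

Each vector $y_u$ and each matrix $x^\eta$ receives its own objective coefficient, shared by its entries.

A symmetry therefore permutes each $y_u$ by some $g_u\in\mathfrak S_q$. The first line forces it to map $x^\eta_{jk}$ to $x^\eta_{g_v(j)g_w(k)}$. In the second line, it replaces $(\alpha,\beta)$ by $(\alpha g_u^{-1},g_w\beta g_v^{-1})$. Hence $G$ consists of the tuples $(g_u)$ with

$$\operatorname{sgn}g_u=\operatorname{sgn}g_v\cdot\operatorname{sgn}g_w\quad\text{for every equation }\xi_u=\xi_v+\xi_w.\tag{4}$$

Generators of $G$ are obtained by linear algebra over $\mathbb F_2$.

Let $\xi$ be a nonzero $0/1$-solution of (3). For $\pi\in\mathfrak S_q$, put $g_u=\pi$ if $\xi_u=1$ and $g_u=1$ otherwise. This satisfies (4) and permutes at most one index of each matrix $x^\eta$. We obtain an orbitopal symmetry of width $q$.

Conversely, let $X$ be an orbitopal symmetry of any width $q'>\max\{2,q/2\}$. Each row is an orbit of $\mathfrak S(X)$, so it lies in a single vector or matrix. Let $\xi_u\in\{0,1\}$ be the number of rows in $y_u$. As $G$ acts faithfully on the $y$-variables, $\xi\ne0$ and $q'\le q$.

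Applying (4) to $(1\,2)_X$ gives $\xi_u\equiv\xi_v+\xi_w\pmod2$. If $\xi_v=\xi_w=1$, choose $y_{vj}$ in the first block of $X$ and $y_{wk}$ in the second. The orbit of $x^\eta_{jk}$ under $\mathfrak S(X)$ then has length $q'(q'-1)>q'$, which is impossible. Hence $\xi$ solves (3).

The BP has $m=2s\,(2q^2+(q!)^2/2)\le2s\,(q!)^2$ constraints, so the reduction is polynomial for fixed $q$. For the second claim, take the least $q\ge5$ with $(q!)^\varepsilon\ge2s$. Then $m\le(q!)^{2+\varepsilon}$. Moreover, $q=O(\log s)$ and $q!\le\max\{120,\,q\,(2s)^{1/\varepsilon}\}$, so the reduction remains polynomial. □

The same arguments determine how well the maximum width can be approximated.

**Corollary 3.3.** *Let $w$ be the maximum width of an orbitopal symmetry of a BP, and let generators of $G$ be given. If $w\ge5$, one can find in polynomial time an orbitopal symmetry of width at least $\lfloor w/2\rfloor$, and of width $w$ if (2) holds for $q=w$. For every fixed $q\ge4$, it is $\mathcal{NP}$-hard to distinguish $w=q$ from $w\le\lfloor q/2\rfloor$.*

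*Proof.* By Theorem 2.8, the widest frame $Y_i$ has width $r\ge w$. Stack two disjoint submatrices of $Y_i$, each consisting of $\lfloor r/2\rfloor$ columns. Every column permutation of this stack is an even column permutation of $Y_i$, so the stack is an orbitopal symmetry. Return the widest among this stack and those $Y_j$ that are orbitopal symmetries. If (2) holds for $q=w$, the result has width $w$ by the proof of Theorem 3.2(i). The gap was established in the proof of Theorem 3.2(ii). □

Finally, we turn to spanning symmetries, the setting of [4]. A *leading system* for a spanning frame consists of one constraint $\sum_{k\in S}x_k\le\ell$ of the BP for each row $S$ of the frame. For $q=2$, finding a spanning symmetry amounts to finding a fixed-point-free involution, which Lubiw [10] proved $\mathcal{NP}$-hard for graphs.

**Theorem 3.4.** *Consider the problem of deciding, given a BP and $q$, whether the BP has a spanning orbitopal symmetry of width $q$.*

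*(i) If $q\ge5$ satisfies (2), $q>n^{1/3}$, and generators of $G$ are given, then the problem can be solved, and a symmetry found, in polynomial time. Without generators, the problem restricted to these instances is polynomially equivalent to graph isomorphism.*

*(ii) Even with generators given, the problem is $\mathcal{NP}$-complete for every fixed $q\ge3$. For every $\varepsilon>0$, it is also $\mathcal{NP}$-complete on the instances in which $q\ge5$ satisfies (2) and $q\ge n^{1/3-\varepsilon}$. Both claims remain true if the frame is required to have a leading system.*

*Proof.* (i) By the proof of Theorem 3.2(i), we have to select blocks of usable frames that partition $[n]$, with the number selected from each frame divisible by $q$. We discard all other frames. Since $q^3>n$, Theorem 2.8(iii) shows that each point lies in at most two frames. If some point lies in none, there is no solution.

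Call a frame *tied* if all of its blocks meet one block $C$ of another frame, and *free* otherwise. Each block of a tied frame is selected exactly if $C$ is not. So a tied frame is selected completely or not at all.

By Theorem 2.8(iv), a frame that meets a free frame lies inside one of its blocks. It is then tied and meets no third frame. Thus each free frame, together with the frames inside it, forms an independent subproblem. Any block of the free frame may be selected. It may be omitted exactly if the frames inside it cover it and have widths divisible by $q$. It suffices to find a multiple of $q$ between the number of blocks that cannot be omitted and the width of the free frame, inclusive.

The remaining frames are tied. Give each a Boolean variable, which is forced to be false if $q$ does not divide the width. Every remaining point imposes a condition on at most two variables. This is an instance of 2-SAT and can be solved in polynomial time. The equivalence with graph isomorphism follows as in Theorem 3.2(i), whose instances have $n<q^2$.

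(ii) Membership in $\mathcal{NP}$ is clear. Take an instance of one-in-three satisfiability with $V=\{1,\dots,|V|\}$. For each triple $e$, create a $q\times q\times q$ cube of variables with its own objective coefficient, and label its three coordinates by the elements of $e$. For $v\in V$ and $j\in[q]$, let $D_{vj}$ be the set of all variables that have a coordinate labeled $v$ with value $j$. The constraints are

$$\sum_{k\in D_{vj}}x_k\le v+1\quad\text{for all }v,j,\qquad\qquad \sum_{k\in S}x_k\le1\quad\text{for all axis-parallel lines }S\text{ of the cubes}.$$

A symmetry preserves each cube and, for each $v$, permutes the family $\{D_{v1},\dots,D_{vq}\}$. These permutations determine the symmetry, and they can be chosen freely. Hence $G=(\mathfrak S_q)^V$.

If $T\subseteq V$ meets each triple exactly once, let $\mathfrak S_q$ act simultaneously on the coordinates labeled by elements of $T$. This gives a spanning orbitopal symmetry whose rows are lines, so it has a leading system.

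Conversely, let $X$ be a spanning orbitopal symmetry of width $q$. Let $T$ be the set of those $v$ whose family is permuted nontrivially by $\mathfrak S(X)$. Every triple meets $T$, as otherwise its cube would be fixed pointwise. By Lemma 1.2, for $v\in T$ the sets $D_{v1},\dots,D_{vq}$ lie in distinct blocks of $X$. If two elements $u,v\in T$ belonged to one triple, then $D_{u1}$ would meet all these sets, although it lies in a single block. Hence $T$ meets each triple exactly once.

We have $n=sq^3$ and $m\le6sq^2$, which proves the claim for fixed $q$. For the second claim, take $q=\max\{5,s\}^{\lceil1/\varepsilon\rceil}$. Then $n\le q^{3+\varepsilon}$, so $q\ge n^{1/3-\varepsilon}$, and $4m\le24q^3<(q!)^2$. □

It is stated without proof in [4] that detecting leading constraints is polynomially equivalent to graph isomorphism. If this means finding a spanning symmetry of prescribed width with a leading system, and the blocks are not part of the input, then Theorem 3.4(ii) rules out this equivalence unless graph isomorphism is $\mathcal{NP}$-hard.
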